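# Rest Points and Equilibria of Finite-state Mean Field Games: Sharp Conditions on Revision Protocols and Transition Kernels

Claude

*Autonomous unpublished manuscript*

**Abstract.** We study policy revision in continuous-time finite-state mean field games with average payoffs, continuous rewards and continuous revision protocols. For unichain transition kernels, Pedroso, Agazzi, Heemels and Salazar proved that mixed stationary Nash equilibria (MSNE) coincide with the rest points of excess payoff and pairwise comparison dynamics. We show that a protocol has this property in every game exactly when it is Nash stationary and stops all switching at equilibrium. For protocols that keep switching, we recover the equivalence at the level of outcomes, that is, of state-action distributions. For every finite kernel and every Nash stationary or imitative protocol, each equilibrium outcome is the outcome of a rest point. With one class of players, the converse holds for all rewards and all Nash stationary protocols if and only if the kernel satisfies a graph condition that we call choice recurrence. The condition is sufficient for any number of classes. Kernels need not be unichain, provided policies are evaluated from the current state distribution. For unichain choice-recurrent kernels, we also bound the regret at the rest points of arbitrary protocols, with a sharp constant that does not depend on the revision rates.

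**Index Terms:** Evolutionary game theory, Markov decision processes, Mean field games, Nash equilibria, Revision protocols

## I. Introduction

In many large populations, each member carries a state, such as a battery level or a token balance, that is changed by their actions. A player's plan is then a *policy*, and an evolutionary model describes how players replace one policy by another according to a *revision protocol*. A basic question is whether the rest points of this process are the equilibria of the game.

In a static game, the answer depends only on the net flows between strategies. In a dynamic game, flows that cancel also matter, because players keep their states when they change policy.

**Example 1.** In a token economy, some users spend each token at once and others save for an expensive resource. Suppose both plans pay the same and users occasionally copy each other. A spender never holds many tokens, so what their plan prescribes for a full wallet does not affect its payoff. A saver who copies this plan does follow that prescription, and may waste their savings.

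> Rewards depend on the population only through its state-action distribution, which we call its *outcome*. This paper determines when rest points are equilibria, and when the two merely have the same outcomes.

### A. State-of-the-art

Evolutionary games with individual states and pairwise interactions were studied in [4], [5]. Adjustment processes for finite-state mean field games appear in [6], [7]. The model used here is due to Pedroso, Agazzi, Heemels and Salazar [1]. They assume that the kernel is *unichain*, meaning that every deterministic policy has exactly one recurrent class.

Their main result [1, Theorems 4 and 5] identifies MSNE with rest points under excess payoff and pairwise comparison protocols. Under imitation via comparison, MSNE are rest points, and [1] reports a converse for Lyapunov stable rest points from the companion paper [2]. For general imitative protocols, both inclusions fail [1, Example 3], and no general relation is obtained. Later work [8] concerns finite-population approximation.

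We use several ideas from Markov decision processes (MDPs). The decomposition of invariant state-action distributions into those of deterministic policies is classical [10], [11], and short decompositions are studied in [12]. These results involve no switching between policies. End components come from [13].

The closest precedent for our condition on kernels is due to Ortner [9]. He proved that combining and randomizing optimal policies preserves optimality when all policies are irreducible, which yields Theorem 3(i) below for such kernels. He also noted extensions to chain structures that do not depend on the policy, and gave a multichain counterexample. The loss in Example 1 is a relative of Parrondo's paradox [15].

### B. Statement of Contributions

Rewards and protocols are continuous throughout. After introducing the model in Sections II–IV, we prove the following in Section V.

- Theorem 1 characterizes the protocols for which the equivalence of [1] holds in every game.
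- Theorem 2 shows that every equilibrium outcome is the outcome of a rest point. It holds for every finite kernel and every protocol that leaves static Nash equilibria at rest, including all imitative protocols.
- Theorem 3 gives a condition on kernels under which rest points that use only optimal policies have equilibrium outcomes. If the condition fails, so does the conclusion, on an open set of one-class games, for every protocol that leaves static Nash equilibria at rest while switching between tied policies.
- Theorem 4 bounds the regret at the rest points of arbitrary protocols, for unichain kernels that satisfy this condition.

Section VI works out the medium access game of [1]. Our results concern rest points, and we make no general claim that trajectories converge.

### C. Notation

We write $[n]=\{1,\dots,n\}$. The probability vectors on a finite set $X$ form the set $\mathcal P(X)$, and $\delta_u$ is the point mass at $u$. The support is denoted by $\operatorname{supp}$ and the Euclidean inner product by $\langle\cdot,\cdot\rangle$.

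## II. Model

### A. Mean Field Model

There are finitely many classes of players, each rescaled to unit mass. Every class has its own copy of the following data.

- *States and actions:* a finite set $\mathcal S$ and nonempty finite sets $\mathcal A(s)$. Put $\mathcal K=\{(s,a):a\in\mathcal A(s)\}$.
- *State transitions:* a player acts at rate $R_{\rm d}>0$. Action $a$ in state $s$ leads to $s'$ with probability $\phi(s'|s,a)$.
- *Policies:* a policy $\pi$ specifies $\pi(\cdot|s)\in\mathcal P(\mathcal A(s))$ and has transition matrix $P_\pi$. Players use deterministic policies $u\in\mathcal U=\prod_s\mathcal A(s)$. Put $n=|\mathcal U|$.
- *Distributions:* the class is described by $\mu\in\mathcal P(\mathcal S\times\mathcal U)$. Its policy marginal $x$ and its *outcome* $z=\mathcal O(\mu)\in\mathcal P(\mathcal K)$ are
$$x_u=\sum_s\mu[s,u],\qquad z[s,a]=\sum_{u:\,u(s)=a}\mu[s,u].$$
We write $z[s]=\sum_a z[s,a]$ and call $s$ *occupied* if $z[s]>0$.
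- *Rewards:* $r(s,a,z)$ is continuous in the outcomes of all classes. We regard $r(z)$ as a vector in $\mathbb R^{\mathcal K}$.

We omit class indices. As the argument of a reward or payoff, $z$ stands for the outcomes of all classes.

### B. Payoffs

Fix $z$ and put $r_\pi(s)=\sum_a\pi(a|s)r(s,a,z)$. The *gain* of $\pi$ and the *payoff* of $u\in\mathcal U$ are
$$g_\pi=\lim_{T\to\infty}\frac1T\sum_{k<T}P_\pi^kr_\pi,\qquad F_u(z)=\sum_s z[s]\,g_u(s).\tag{1}$$
For a unichain kernel, $g_u$ is constant and $F_u$ is the payoff in [1]. For other kernels, (1) is our extension of the model: it is the long-run reward that a randomly drawn member of the class would obtain from $u$.

### C. Invariant Distributions

For $D\subseteq\mathcal K$, let $\mathcal S(D)$ be the set of states occurring in $D$. A nonempty $D$ is an *end component* if the positive-probability transitions of its pairs stay in $\mathcal S(D)$ and make $\mathcal S(D)$ strongly connected. Define the polytope
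$$\mathcal Z=\Big\{y\in\mathcal P(\mathcal K):\ y[s']=\sum_{s,a}\phi(s'|s,a)\,y[s,a]\ \text{ for all }s'\Big\}$$
and its faces $\mathcal Z_D=\{y\in\mathcal Z:\operatorname{supp}y\subseteq D\}$.

For $y\in\mathcal Z$, let $\pi_y(a|s)=y[s,a]/y[s]$ at occupied states, and let $\pi_y$ be deterministic elsewhere. The state marginal of $y$ is stationary for $\pi_y$, so the occupied states split into recurrent classes of $\pi_y$. Hence $\operatorname{supp}y$ is a union of end components with disjoint state sets, called the *components of $y$*. The normalized restriction of $y$ to a component belongs to $\mathcal Z$. Conversely, uniform randomization shows that every end component is the support of a point of $\mathcal Z$.

**Lemma 1.** *Fix $z$.*

1. *Some deterministic policy has a gain $g^\star$ with $g^\star\ge g_\pi$ for all $\pi$. On the states of an end component $D$, $g^\star$ takes a single value $g^\star(D)$.*
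2. *The linear function $L_z(y)=\sum_s y[s]g^\star(s)-\langle y,r(z)\rangle$ is nonnegative on $\mathcal Z$.*
3. *For every end component $D$, there are $\gamma\le g^\star(D)$ and $\Delta:D\to\mathbb R_{\ge0}$ such that each $s\in\mathcal S(D)$ has an action with $\Delta(s,a)=0$, and*
$$\langle y,r(z)\rangle=\gamma-\langle y,\Delta\rangle\quad\text{for all }y\in\mathcal Z_D.\tag{2}$$

*Proof.* We use two standard results [10, Chaps. 8–9]. First, a finite MDP has a deterministic policy that is gain-optimal from every state, and $g^\star(s)\ge\sum_{s'}\phi(s'|s,a)g^\star(s')$ on $\mathcal K$. The minimizers of $g^\star$ on $\mathcal S(D)$ therefore form a set closed under $D$, which must be all of $\mathcal S(D)$. This proves item 1. Item 2 follows from $\langle y,r(z)\rangle=\sum_s y[s]g_{\pi_y}(s)$.

Second, a communicating MDP, such as the restriction to $D$, admits a constant $\gamma$ and a function $h$ with
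$$\gamma+h(s)=\max_{a:(s,a)\in D}\Big(r(s,a,z)+\sum_{s'}\phi(s'|s,a)h(s')\Big).$$
Let $\Delta(s,a)$ be the left side minus the term in parentheses. Averaging over $y\in\mathcal Z_D$ gives (2). A policy that uses only zeros of $\Delta$ yields some $y\in\mathcal Z_D$ with reward $\gamma$, so item 2 gives $\gamma\le g^\star(D)$. ∎

In particular, $u$ maximizes $F(z)$ if and only if $g_u=g^\star$ at every occupied state.

## III. Equilibria

The *regret* of a class at an outcome $z$ is
$$\operatorname{Reg}(z)=L_z(z)=\max_uF_u(z)-\langle z,r(z)\rangle.$$

**Definition 1 (Equilibrium outcome).** The set $\mathcal E$ consists of the outcomes for which every class has $z\in\mathcal Z$ and $\operatorname{Reg}(z)=0$.

Equivalently, $\pi_z$ keeps the state distribution stationary and is optimal from every occupied state. For unichain kernels, these are exactly the outcomes of the behavioral stationary Nash equilibria (BSNE) of [1].

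**Definition 2 (MSNE [1]).** A distribution $\mu$ is an MSNE if, for every class and every $u$, the measure $\mu[\cdot,u]$ is invariant under $P_u$, and $x_u>0$ implies that $u$ maximizes $F(\mathcal O(\mu))$.

**Lemma 2.** $\mathcal O(\mathrm{MSNE})\subseteq\mathcal E$.

*Proof.* Summing the invariance equations over $u$ gives $z\in\mathcal Z$. Invariance and optimality also give
$$\sum_s\mu[s,u]\,r(s,u(s),z)=\sum_s\mu[s,u]\,g_u(s)=\sum_s\mu[s,u]\,g^\star(s).$$
Summing over $u$ shows that the regret is zero. ∎

## IV. Evolutionary Dynamical Model

### A. Revision Protocols

A protocol is a continuous map $\rho:\mathbb R^n\times\mathcal P(\mathcal U)\to\mathbb R_{\ge0}^{n\times n}$, where $\rho_{uv}$ is the rate of switching from $u$ to $v$. The net flow into $u$ is
$$V_u(F,x)=\sum_v\big(x_v\rho_{vu}(F,x)-x_u\rho_{uv}(F,x)\big).$$
Call $(F,x)$ a *Nash pair* if $\operatorname{supp}x\subseteq\arg\max F$.

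**Definition 3.** A protocol is:

- *balanced* if $V=0$ at every Nash pair;
- *Nash stationary* [3] if $V=0$ exactly at the Nash pairs;
- *quiescent* if $x_u\rho_{uv}=0$ for all $u\ne v$ at every Nash pair;
- *restless* if there is a nonempty open interval $I$ such that, at every Nash pair with $\max F\in I$, we have $\rho_{uv}>0$ for all distinct $u,v\in\operatorname{supp}x$.

Excess payoff and pairwise comparison protocols are Nash stationary [3, Theorems 5.5.2 and 5.6.2] and quiescent [1, Lemma 7].

An *imitative* protocol has the form $\rho_{uv}=x_v\lambda_{uv}(F,x)$, where $\lambda\ge0$ is Lipschitz and, for all $u,v,k$,
$$F_v\ge F_u\iff\lambda_{kv}-\lambda_{vk}\ge\lambda_{ku}-\lambda_{uk}.$$
For such a protocol,
$$V_v=x_vG_v,\qquad G_v=\sum_kx_k(\lambda_{kv}-\lambda_{vk}).\tag{3}$$
The vector $G$ orders the policies as $F$ does, and $\langle x,G\rangle=0$. Imitative protocols are therefore balanced.

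Let $\psi$ be positive, bounded, Lipschitz and strictly decreasing. Imitation driven by dissatisfaction, $\rho_{uv}=x_v\psi(F_u)$, is restless. So is the hybrid
$$\rho_{uv}=x_v\psi(F_u)+(F_v-F_u)_+.\tag{4}$$
The hybrid is also Nash stationary, since it is balanced and $\langle F,V\rangle\ge\sum_{u,v}x_u(F_v-F_u)_+^2$; compare [3, Sec. 5.7].

### B. Mean Field Evolutionary Dynamics

The master equation of [1] is
$$\dot\mu[s,u]=R_{\rm d}\Big(\sum_{s'}\mu[s',u]P_u(s',s)-\mu[s,u]\Big)+\sum_v\big(\mu[s,v]\rho_{vu}-\mu[s,u]\rho_{uv}\big),\tag{5}$$
with $\rho$ evaluated at $(F(\mathcal O(\mu)),x)$. We call its two parts the *dynamic term* and the *revision term*.

Let $\mathrm{Rest}$ be the set of rest points of (5). Let $\mathrm{Rest}^\star$ consist of the rest points at which every class forms a Nash pair, so that only optimal policies are used.

If the arguments of $\rho$ are held fixed, (5) is the forward equation of a Markov chain on $\mathcal S\times\mathcal U$. We call it the *chain frozen at $(F,x)$*.

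**Lemma 3.** *Consider the chain frozen at $(F,x)$.*

1. *If $\mu$ is stationary, then $\mathcal O(\mu)\in\mathcal Z$ and the chain cannot leave $\operatorname{supp}\mu$. If $\mu$ also has policy marginal $x$, then $V(F,x)=0$.*
2. *If $V(F,x)=0$, the chain cannot leave $\mathcal S\times\operatorname{supp}x$. From any initial law with policy marginal $x$, its law converges to a stationary distribution with policy marginal $x$.*

*Proof.* Summing (5) over $u$ cancels the revision term and gives the equations defining $\mathcal Z$. The policy coordinate is itself a Markov chain with rates $\rho_{uv}(F,x)$, and $x$ is stationary for it exactly when $V(F,x)=0$. Finally, the support of a stationary distribution is closed, and the law of a finite continuous-time chain always converges. ∎

In particular, $\mathrm{Rest}=\mathrm{Rest}^\star$ for Nash stationary protocols.

## V. MSNE and Evolutionary Equilibria

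### A. Equivalence of State-policy Distributions

We first determine how far the equivalence of [1] extends in its original form.

**Theorem 1.** *(i) For arbitrary kernels and quiescent protocols, $\mathrm{MSNE}=\mathrm{Rest}^\star$. If the protocols are also Nash stationary, then $\mathrm{MSNE}=\mathrm{Rest}$.*

*(ii) Suppose that a protocol on $n$ policies gives $\mathrm{MSNE}=\mathrm{Rest}$ in every one-class game with $n$ deterministic policies, at most two states, constant rewards and irreducible matrices $P_u$. Then it is Nash stationary and quiescent.*

*Proof.* See Appendix A. ∎

### B. Equivalence of Outcomes

Without quiescence, switching can change which players hold which states. Nevertheless, the policy shares can always be adjusted to reproduce a given equilibrium outcome exactly.

**Theorem 2.** *Let the kernels be arbitrary and the protocols balanced. Every $z^\star\in\mathcal E$ is the outcome of some $\mu\in\mathrm{Rest}^\star$ in which each class uses at most $|\mathcal K|-|\mathcal S|+1$ policies.*

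*Proof.* See Appendix B. ∎

One-state games show that balance is necessary. The converse of Theorem 2 depends on the kernel.

**Definition 4.** A kernel is *choice-recurrent* if, for all end components $D'\subseteq D$, every state with at least two actions in $D$ belongs to $\mathcal S(D')$.

**Theorem 3.** *(i) If all kernels are choice-recurrent, then $\mathcal O(\mathrm{Rest}^\star)\subseteq\mathcal E$ for all rewards and all protocols.*

*(ii) Consider one class with a kernel that is not choice-recurrent, and any balanced restless protocol. There is a nonempty set of continuous reward functions, open in the supremum norm, for each of which $\mathcal O(\mathrm{Rest}^\star)\not\subseteq\mathcal E$. This set contains the gradient of a strictly concave quadratic function.*

*Proof.* See Appendix C. ∎

**Corollary 1.** *In every game, $\mathcal O(\mathrm{MSNE})=\mathcal E$. If the kernels are choice-recurrent and the protocols are Nash stationary, then*
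$$\mathcal O(\mathrm{Rest})=\mathcal O(\mathrm{MSNE})=\mathcal E.\tag{6}$$
*For one class, a kernel satisfies (6) for all rewards and all Nash stationary protocols if and only if it is choice-recurrent.*

*Proof.* For the first claim, use Lemma 2 and apply Theorems 1 and 2 to $\rho\equiv0$. Equation (6) follows from Theorems 2 and 3(i). Necessity follows from Theorem 3(ii) applied to (4). ∎

The first claim is a form of the classical decomposition [11]. Nash stationarity cannot be dropped from (6), because one-state kernels are choice-recurrent.

Under imitation, a policy that nobody uses is never adopted, so some rest points must be excluded even in static games. The standard argument for doing so [16] applies here.

**Corollary 2.** *Suppose that rewards are Lipschitz, kernels are choice-recurrent, and each protocol is imitative, or Lipschitz and Nash stationary. Every equilibrium outcome is the outcome of a rest point. Conversely, a rest point has an equilibrium outcome if it is Lyapunov stable, or if it is the limit of a trajectory that starts with all policies in use.*

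*Proof.* By Theorems 2 and 3(i), it suffices to show that such a rest point lies in $\mathrm{Rest}^\star$. Otherwise, some imitative class has $x_u>0$ and $F_v>F_u$. By (3), $G_v>G_u=0$, so $G_v\ge\varepsilon>0$ on a neighborhood of the rest point. A trajectory with $x_v(0)>0$ keeps $x_v>0$ and satisfies $\dot x_v\ge\varepsilon x_v$ in this neighborhood. It cannot remain there forever, which rules out both stability and convergence. ∎

**Example 2.** In [1, Example 3], the two policies have stationary distributions $(0.4,0.6)$ and $(0.7,0.3)$, and differ only at the second state. The rest point given there, which is not an MSNE, has outcome $(0.55,0.30,0.15)$. This is the outcome of the MSNE that gives each policy mass $1/2$.

**Example 3.** We make Example 1 explicit. A player holds 0, 1 or 2 tokens.

- At 0, the player earns a token, with reward 0.
- At 1, the player either *spends* (reward 2, next state 0) or *saves* (reward 0, next state 2).
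- At 2, the player buys a *good* resource (reward 3) or a *bad* one (reward 0), and returns to 0.

The kernel is unichain but not choice-recurrent. The policy (save, bad) has payoff 0, and the other three have payoff 1. Take $R_{\rm d}=1$ and imitation driven by dissatisfaction, with $\psi(t)=3-t$ on $[0,1]$. For $u=$ (spend, bad) and $v=$ (save, good), substitution in (5) shows that
$$\mu[\cdot,u]=\tfrac1{62}(14,13,4),\qquad\mu[\cdot,v]=\tfrac1{62}(11,12,8)$$
is a rest point. Every player holds a policy with the optimal payoff 1, yet the population earns $25/31$.

**Remark 1.** Choice recurrence can be tested in polynomial time. It suffices to consider maximal end components $D$, which are computable in polynomial time [13]. For each state with at least two actions in $D$, the same algorithm decides whether $D$ contains an end component avoiding that state.

### C. Arbitrary Protocols

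For a unichain kernel, let $\eta^u$ be the stationary distribution of $P_u$. Let $\mathcal T$ be the set of states that have at least two actions and are recurrent under some deterministic policy. Put
$$\eta_{\min}=\min\{\eta^u(s):u\in\mathcal U,\ s\in\mathcal T\},$$
with $\eta_{\min}=1$ if $\mathcal T$ is empty.

**Theorem 4.** *A unichain kernel is choice-recurrent if and only if $\eta_{\min}>0$. For a class with such a kernel, every rest point under every protocol satisfies*
$$0\le\operatorname{Reg}(z)\le\frac1{\eta_{\min}}\sum_ux_u\Big(\max_vF_v(z)-F_u(z)\Big).\tag{7}$$
*For each value $\eta_{\min}\in(0,1)$, there is a game in which no smaller constant works for all protocols.*

*Proof.* See Appendix D. ∎

Choice recurrence thus holds when all policies have the same single recurrent class, as assumed in [14].

**Remark 2.** Consider the logit protocol $\rho_{uv}=R\,e^{F_v/\theta}/\sum_we^{F_w/\theta}$, with $R,\theta>0$. At a rest point, $x_u$ is proportional to $e^{F_u/\theta}$. Hence $\langle x,F\rangle+\theta H(x)=\theta\log\sum_ue^{F_u/\theta}\ge\max F$, where $H\le\log n$ is the entropy. For the kernels covered by (7), the regret is therefore at most $\theta\log n/\eta_{\min}$, at every revision rate $R$.

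**Table I.** Summary of the relations between equilibria and rest points.

| Protocols | Arbitrary kernels | Choice-recurrent kernels |
|---|---|---|
| Nash stationary and quiescent | $\mathrm{MSNE}=\mathrm{Rest}$ | $\mathrm{MSNE}=\mathrm{Rest}$ |
| Nash stationary | $\mathcal E\subseteq\mathcal O(\mathrm{Rest})$ | $\mathcal E=\mathcal O(\mathrm{Rest})$ |
| Balanced, including imitative | $\mathcal E\subseteq\mathcal O(\mathrm{Rest}^\star)$ | $\mathcal E=\mathcal O(\mathrm{Rest}^\star)$ |

## VI. Medium Access Game: Rest Points

In the medium access game of [1], a battery cycles through the states full (F), almost empty (AE) and empty (E). The only choice is between low and high transmission power at F, which leave F with probabilities $\ell$ and $\ell'$, where $0<\ell<\ell'$. The states AE and E are left with probabilities $\ell$ and $p>0$. Both policies are irreducible, so the kernel is choice-recurrent.

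Consider a BSNE that chooses low power with probability $q\in(0,1)$, and let $z$ be its outcome. Both deterministic policies then have the same payoff $F^\star$. Under imitation driven by dissatisfaction, Theorem 2 provides a rest point with outcome $z$. We compute its share $x$ of the low-power policy $u$.

Put $\kappa=\psi(F^\star)/R_{\rm d}$, $\bar\ell=q\ell+(1-q)\ell'$ and $w_s=\mu[s,u]-xz[s]$. Then $w_{\rm F}=(q-x)z[{\rm F}]$. Since $\bar\ell z[{\rm F}]=\ell z[{\rm AE}]=pz[{\rm E}]$, equation (5) at AE and E gives
$$(\ell+\kappa)w_{\rm AE}=(q\ell-x\bar\ell)z[{\rm F}],\qquad(p+\kappa)w_{\rm E}=\ell w_{\rm AE}.$$
Using $\sum_sw_s=0$, we obtain
$$\frac{x}{1-x}=\frac q{1-q}\cdot\frac{1+\omega\ell}{1+\omega\ell'},\qquad\omega=\frac1{\ell+\kappa}\Big(1+\frac{\ell}{p+\kappa}\Big).$$
The same calculation with $\kappa=0$ gives the MSNE share. As $\kappa\to\infty$, $x$ increases to $q$.

The MSNE share and the BSNE probability, reported in [1] as about 0.44 and 0.78, are thus the two ends of one family of rest points indexed by $\kappa$. All members of this family have the same outcome.

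## VII. Conclusion

Rest points coincide with MSNE in every game exactly for Nash stationary quiescent protocols. If only outcomes are compared, quiescence is not needed to reach every equilibrium. For one class, choice recurrence is exactly the condition under which no Nash stationary protocol creates additional outcomes. None of these statements requires revisions to be slow relative to state transitions. Which of these rest points are stable remains a separate question.

## Appendix

### A. Proof of Theorem 1

(i) If $(F(\mathcal O(\mu)),x)$ is a Nash pair, quiescence gives $\mu[s,u]\rho_{uv}\le x_u\rho_{uv}=0$ for $u\ne v$. The revision term then vanishes. Such a $\mu$ is therefore at rest exactly when each $\mu[\cdot,u]$ is invariant under $P_u$. The second assertion follows from Lemma 3.

(ii) A one-state game can have any constant payoff vector, and (5) then reads $\dot x=V(F,x)$. Hence the protocol is Nash stationary.

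Fix a Nash pair $(F,x)$ and put $J_{uv}=x_u\rho_{uv}(F,x)$. Consider the states $\{0,1\}$, with $\mathcal A(0)=[n]$ and a single action at 1. Action $u$ moves from 0 to 1 with probability $u/n$, and state 1 returns to 0. The numbers $p_u=\eta^u(0)=n/(n+u)$ are distinct. Give action $u$ at 0 the reward $F_u/p_u$, and give state 1 the reward 0.

The payoff vector is $F$, so $\mu[s,u]=x_u\eta^u(s)$ is an MSNE and hence a rest point. Its dynamic term vanishes, so its revision term does too. Multiplying the revision term at $(0,u)$ by $p_u$ and summing gives
$$0=\sum_{u,v}J_{uv}\,p_u(p_v-p_u)=\frac12\sum_up_u^2\,V_u(F,x)-\frac12\sum_{u,v}J_{uv}(p_u-p_v)^2.$$
Since $V(F,x)=0$, we obtain $J_{uv}=0$ for $u\ne v$. ∎

### B. Proof of Theorem 2

Freeze the rewards at $z^\star$ and put $F=F(z^\star)$. We treat each class separately. Let $\pi^\star=\pi_{z^\star}$, and let $\Pi$ be the compact convex set of policies with $\operatorname{supp}\pi(\cdot|s)\subseteq\operatorname{supp}\pi^\star(\cdot|s)$ for all $s$.

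*Step 1: every deterministic $u\in\Pi$ maximizes $F$.* Let $D$ be a component of $z^\star$. The set $\mathcal S(D)$ is closed under $P_u$. Let $y$ be the stationary state-action distribution of a recurrent class of $u$ in $\mathcal S(D)$.

Since $\operatorname{supp}y\subseteq\operatorname{supp}z^\star$, we can write $z^\star=\varepsilon y+(1-\varepsilon)y'$ with $y'\in\mathcal Z$ and $0<\varepsilon<1$. The function $L_{z^\star}$ is nonnegative on $\mathcal Z$ and vanishes at $z^\star$, so it vanishes at $y$. Thus every recurrent class of $u$ in $\mathcal S(D)$ has gain $g^\star(D)$. It follows that $g_u=g^\star$ at every occupied state.

*Step 2: policy shares.* Order each set $\mathcal A(s)$. For $\pi\in\Pi$ and each $s$, divide $[0,1)$ into consecutive half-open intervals $I_{s,a}$ of lengths $\pi(a|s)$. Let $x^\pi_u$ be the length of $\bigcap_sI_{s,u(s)}$. Then $x^\pi\in\mathcal P(\mathcal U)$ is continuous in $\pi$, and
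$$\sum_{u:\,u(s)=a}x^\pi_u=\pi(a|s).\tag{8}$$
There are at most $|\mathcal K|-|\mathcal S|$ interior division points, so $x^\pi$ has at most $|\mathcal K|-|\mathcal S|+1$ positive entries. By (8), it is supported on policies in $\Pi$. Step 1 and balance give $V(F,x^\pi)=0$.

*Step 3: stationary distributions.* Let $M(\pi)$ be the set of stationary distributions of the chain frozen at $(F,x^\pi)$ that have policy marginal $x^\pi$ and give $\mathcal S(D)$ the same mass as $z^\star$ does, for every component $D$ of $z^\star$.

This set is nonempty. Indeed, start the chain from the law $z^\star[s]\,x^\pi_u$ and apply Lemma 3. The chain uses only policies in $\Pi$, so the mass of each $\mathcal S(D)$ is preserved. The set $M(\pi)$ is cut out of a simplex by linear equations whose coefficients are continuous in $\pi$. Hence $M$ has compact convex values and a closed graph.

*Step 4: a fixed point.* Let $\Gamma(\pi)$ consist of the arrays
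$$\pi'(a|s)=\pi(a|s)-z[s,a]+z[s]\,\pi^\star(a|s),\qquad z\in\mathcal O(M(\pi)).$$
By (8), $0\le z[s,a]\le\pi(a|s)$. Thus $\pi'$ is nonnegative and vanishes wherever $\pi^\star$ does. It also sums to one at each state, so $\Gamma(\pi)\subseteq\Pi$. The correspondence $\Gamma$ has nonempty compact convex values and a closed graph.

Kakutani's theorem gives $\pi\in\Gamma(\pi)$. Hence some $\mu\in M(\pi)$ has an outcome with
$$z[s,a]=z[s]\,\pi^\star(a|s)\quad\text{for all }(s,a).$$
Since $z\in\mathcal Z$, its state marginal is stationary for $\pi^\star$. A stationary distribution is determined by the masses of the recurrent classes, and these agree for $z$ and $z^\star$. Therefore $z=z^\star$.

Carry out this construction for every class. The resulting population has outcome $z^\star$, so its actual payoffs are the frozen ones. It belongs to $\mathrm{Rest}^\star$. ∎

### C. Proof of Theorem 3

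**(i)** Let $\mu\in\mathrm{Rest}^\star$ and $z=\mathcal O(\mu)$. By Lemma 3, $z\in\mathcal Z$. Fix a class and a component $D$ of $z$, and take $\gamma,\Delta$ from Lemma 1. We show that $\gamma=g^\star(D)$ and $\Delta=0$.

Let $(s,a)\in D$, and choose $u$ with $u(s)=a$ and $\mu[s,u]>0$. By Lemma 3, every state $s'$ reachable from $s$ under $P_u$ has $\mu[s',u]>0$. Its pair $(s',u(s'))$ thus lies in $\operatorname{supp}z$ and, by induction along the path, in $D$. These states contain a recurrent class of $u$. Its stationary state-action distribution $y$ is supported on an end component $D'\subseteq D$.

Since $u$ is optimal from every occupied state,
$$g^\star(D)=\langle y,r(z)\rangle=\gamma-\langle y,\Delta\rangle\le\gamma\le g^\star(D).$$
Hence $\gamma=g^\star(D)$ and $\Delta=0$ on $D'$. If $s$ has at least two actions in $D$, choice recurrence gives $s\in\mathcal S(D')$, so $(s,a)=(s,u(s))\in D'$ and $\Delta(s,a)=0$. If $a$ is the only action of $s$ in $D$, then $\Delta(s,a)=0$ by Lemma 1.

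By (2), the normalized restriction of $z$ to $D$ earns $g^\star(D)$. Averaging over the components gives $\operatorname{Reg}(z)=0$.

**(ii)** Choose end components $D'\subseteq D$ and a state $s\notin\mathcal S(D')$ with at least two actions in $D$.

*Step 1: policies from vertices.* A vertex $y$ of $\mathcal Z$ has a single component $E$, since it is an average of its normalized restrictions. It is the only solution supported on $E$ of the invariance and normalization equations, which have rank at most $|\mathcal S(E)|$. Thus $|E|\le|\mathcal S(E)|$, and $y$ uses one action at each occupied state.

If $y\in\mathcal Z_D$, extend these actions to a deterministic policy as follows. At each remaining state of $\mathcal S(D)$, choose an action in $D$ that has positive probability of reducing the distance to $\mathcal S(E)$ in the transition graph of $D$. Choose arbitrary actions elsewhere. Under this policy, $\mathcal S(D)$ is closed and $\mathcal S(E)$ is the only recurrent class within it.

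*Step 2: an edge.* Let $y$ be a vertex of $\mathcal Z_{D'}$, and let $u$ be its policy from Step 1. Then $y[s]=0$. Choose $b\ne u(s)$ with $(s,b)\in D$.

Some point of $\mathcal Z_D$ has a positive $(s,b)$ coordinate, so $y$ does not maximize that coordinate on $\mathcal Z_D$. Hence an adjacent vertex $y'$ of $\mathcal Z_D$ has $y'[s,b]>0$. Let $v$ be its policy. Then $v(s)=b$, and
$$y[s,u(s)]=y'[s,u(s)]=0.\tag{9}$$

*Step 3: rewards.* Let $I$ be the interval in the definition of restlessness. The edge $[y,y']$ is a face of $\mathcal Z$, so it is the set of maximizers of $\langle\cdot,r_0\rangle$ for some $r_0\in\mathbb R^{\mathcal K}$. After adding a constant to $r_0$, the maximum lies in $I$.

Choose an open ball $B$ around $r_0$ such that, for every reward vector in $B$, the values of $y$ and $y'$ lie in $I$ and exceed those of all other vertices of $\mathcal Z$. Consider the continuous functions $r:\mathcal P(\mathcal K)\to B$ with
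$$\langle y'-y,r(y)\rangle>0>\langle y'-y,r(y')\rangle.\tag{10}$$
They form an open set. For small $\varepsilon>0$, it contains $r(z)=r_0-\varepsilon\big(z-\tfrac12(y+y')\big)$, the gradient of a strictly concave quadratic function.

Fix any $r$ in this set. For $z\in\mathcal Z_D$, Step 1 gives $F_u(z)=\langle y,r(z)\rangle$ and $F_v(z)=\langle y',r(z)\rangle$. Every gain is the reward of some point of $\mathcal Z$, so
$$\max F(z)=\max\{F_u(z),F_v(z)\}\in I.$$

*Step 4: switching between $u$ and $v$.* Let $\hat F(z)$ be $F(z)$ with entries $u$ and $v$ both replaced by $\max F(z)$. For $t\in[0,1]$, put $x^t=(1-t)\delta_u+t\delta_v$. Then $(\hat F(z),x^t)$ is a Nash pair. By balance and Lemma 3, the chain frozen at this pair cannot leave $\mathcal S(D)\times\operatorname{supp}x^t$.

On this set the chain has a unique stationary distribution $\mu_{z,t}$. For $t=0$ and $t=1$, this follows from Step 1, and the outcomes are $y$ and $y'$, respectively. For $0<t<1$, both switching rates are positive. The point $(s,u)$ can then be reached from everywhere: switch to $v$, move to $s$, and switch to $u$. This gives uniqueness, and also
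$$\mu_{z,t}[s,u]>0\quad\text{for }0<t<1.\tag{11}$$

By Lemma 3, $\mu_{z,t}$ has policy marginal $x^t$, and its outcome lies in $\mathcal Z_D$. It is continuous in $(z,t)$. Indeed, along a convergent sequence of parameters, every limit point is stationary for the limiting chain, lives on $\mathcal S(D)$, and has the limiting policy marginal, so uniqueness identifies it.

*Step 5: a rest point.* By Brouwer's theorem, the map
$$(z,t)\mapsto\Big(\mathcal O(\mu_{z,t}),\ \operatorname{proj}_{[0,1]}\big(t+F_v(z)-F_u(z)\big)\Big)$$
has a fixed point in $\mathcal Z_D\times[0,1]$. If $t=0$, then $z=y$, and (10) makes the second coordinate of the image positive. If $t=1$, then $z=y'$, and (10) makes it less than one.

Hence $0<t<1$ and $F_u(z)=F_v(z)$. It follows that $\hat F(z)=F(z)$ and $\mu_{z,t}\in\mathrm{Rest}^\star$. By (9) and (11), $z$ is not on the edge $[y,y']$. All other vertices have smaller value, so $\langle z,r(z)\rangle<\max F(z)$. Thus $z\notin\mathcal E$. ∎

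### D. Proof of Theorem 4

Take a closed strongly connected set of states in the graph of all possible transitions, and let $D$ consist of all pairs at those states. Then $D$ is an end component, and $\mathcal S(D)$ contains the unique recurrent class of every deterministic policy.

The state set of any end component contains one such recurrent class. It therefore meets $\mathcal S(D)$ and, by strong connectivity, lies in $\mathcal S(D)$. In particular, $\mathcal Z=\mathcal Z_D$. Each $s\in\mathcal S(D)$ is recurrent under a policy that follows shortest paths to $s$. Thus $\mathcal T$ is the set of states with at least two actions in $D$.

Choice recurrence now says that the state set of every end component contains $\mathcal T$. This holds exactly when the recurrent class of every deterministic policy contains $\mathcal T$, that is, when $\eta_{\min}>0$.

Take $\gamma,\Delta$ for $D$ from Lemma 1. The function $\Delta$ vanishes at states outside $\mathcal T$. By (2), $\max F=\gamma$ and
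$$\gamma-F_u=\sum_{s\in\mathcal T}\eta^u(s)\,\Delta(s,u(s)).$$
At a rest point, $z\in\mathcal Z$ by Lemma 3. For $s\in\mathcal T$, we have $\mu[s,u]\le x_u\le x_u\eta^u(s)/\eta_{\min}$. Therefore
$$0\le\operatorname{Reg}(z)=\sum_u\sum_{s\in\mathcal T}\mu[s,u]\,\Delta(s,u(s))\le\frac1{\eta_{\min}}\sum_ux_u(\gamma-F_u).$$

For sharpness, fix $\eta\in(0,1)$, $R_{\rm d}=1$ and $\mathcal S=\{0,1\}$. At 0, action $a$ stays at 0. Action $b$ at 0, and the only action at 1, lead to 0 with probability $\eta$ and to 1 otherwise. Name the two policies $a$ and $b$. Then $\eta_{\min}=\eta$.

Give $(0,b)$ the reward $-1$ and all other pairs the reward 0. The regret is $\mu[0,b]$, and the sum in (7) is $\eta x_b$. With constant rates $\rho_{ab}=1$ and $\rho_{ba}=k$, the rest point satisfies
$$\eta\big(\mu[1,a]+\mu[1,b]\big)=(1-\eta)\mu[0,b],\qquad k\,\mu[1,b]=(1+\eta)\mu[1,a].$$
Hence $\mu[1,b]\le2x_b/(k\eta)$. As $k\to\infty$, the ratio $\mu[0,b]/(\eta x_b)$ tends to $1/\eta$. ∎
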